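# Censoring and the minimax bias of conditional Akaike criteria under proportional hazards mixed models

Claude

*Autonomous unpublished manuscript*

## Summary

We consider estimation of the conditional Akaike information under a correctly specified proportional hazards mixed model with $m$ clusters of size $n$. Donohue et al. (2011) obtained an asymptotically unbiased criterion when $n/m\to\infty$. We show that no criterion can dispense with this condition if the censoring distribution is unknown and may differ between subjects. If that distribution varies with smoothness $s\ge0$ across the subjects of a cluster, every criterion has worst-case bias at least of order $m/n^{1+2s}$. The conditional AIC attains this order when $s=0$ and $m\ge n$. A bootstrap with complex weights attains it for every $s$ when the variance components are fixed and covariate values recur regularly. Throughout we assume bounded covariates and effects, nondegenerate designs within clusters, a finite horizon that each subject may reach, penalized partial likelihood estimation with the variance matrix bounded away from singularity, and $m,n\to\infty$ with $\log m=o(n)$.

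*Some key words:* Akaike information; Effective degrees of freedom; Independent censoring; Minimax bias; Partial likelihood.

## 1. Introduction

In a multicentre survival study, a model is often judged by how well it predicts further outcomes at the same centres. The conditional Akaike information of Vaida & Blanchard (2005) measures this. Donohue et al. (2011) extended it to censored data, and justified their criterion by letting the cluster size grow faster than the number of clusters. Many studies have more centres than patients per centre, so it matters whether a better criterion could avoid that requirement.

Specifically, suppose that the failure time $T_{ij}$ has hazard

$$\lambda_0(t)\exp(\eta_{ij}),\qquad \eta_{ij}=\beta^{\mathrm T}x_{ij}+b_i^{\mathrm T}z_{ij}\qquad(i=1,\ldots,m;\ j=1,\ldots,n). \tag{1}$$

Here $\beta$ has length $p\ge 0$ and $b_i$ has length $d\ge1$. Put $q=md$, $N=mn$ and $\theta=(\beta,b_1,\ldots,b_m)$. Write $\theta_0$ for the true value and $\Lambda_0$ for the cumulative baseline hazard. The censoring time $C_{ij}$ has distribution $G_{ij}$ on $[0,\tau]$. We condition on the covariates and random effects, given which all failure and censoring times are independent.

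The data $y$ consist of $Y_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=I(T_{ij}\le C_{ij})$. With $pl$ the partial loglikelihood and $y^0$ an independent copy of $y$, the target is

$$\mathrm{cAI}(G)=-2E\,pl\{y^0\mid\hat\theta(y)\},\qquad G=(G_{ij}). \tag{2}$$

Donohue et al. also average (2) over the random effects. Our bounds hold for that average too if the random effects are bounded, as their conditions require.

For several uncensored models, large clusters are unnecessary. Exactly unbiased criteria exist for normal responses with known error variance (Liang et al., 2008; Greven & Kneib, 2010), for Poisson responses (Lian, 2012) and for exponential responses (Saefken et al., 2014). Chen & Lei (2025) give a nearly unbiased risk estimate for binomial data, and Zheng et al. (2024) give approximations intended for clusters of any size. Since (1) has a Poisson likelihood representation, one might expect a similar improvement for survival data.

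We prove that censoring prevents it. Censoring mechanisms that generate exactly the same distribution of data can have values of (2) that differ by order $m/n$. We compute the difference, and use it to find the smallest possible order of bias under the conditions listed in the Summary.

Two earlier observations are close to ours. Pierce & Bellio (2015) note that higher-order inference in the Cox model requires some specification of the censoring. Rosset & Tibshirani (2020) show that redrawing the covariates increases the prediction error of least squares. Censoring times play the role of their covariates here, but the data do not reveal how much of the censoring pattern would recur in a replicate. Our randomization argument resembles the lower bound of Wang et al. (2008) for variance function estimation.

## 2. Bias of the conditional AIC

Let $\hat\theta$ maximize the penalized partial loglikelihood $pl(y\mid\theta)-\theta^{\mathrm T}\hat A\theta/2$ over a large fixed box, where $\hat A=\mathrm{diag}(0,\hat\Sigma^{-1},\ldots,\hat\Sigma^{-1})$ (Ripatti & Palmgren, 2000). This is the joint maximizer used in the Appendix of Donohue et al. The matrix $\hat\Sigma$ may be any statistic with eigenvalues bounded below, such as a suitably constrained maximum likelihood estimator. With $\hat H=-\nabla^2pl(y\mid\hat\theta)$, their criterion is

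$$\mathrm{cAIC}=-2pl(y\mid\hat\theta)+2\rho,\qquad \rho=\mathrm{tr}\{\hat H(\hat H+\hat A)^{-1}\}, \tag{3}$$

where a generalized inverse is used if necessary.

Their result assumes limit distributions which, as they point out, were available only for parametric baseline hazards. We first bound the bias directly. Conditions A1–A4, stated in the Appendix, are the standing assumptions of the Summary.

**THEOREM 1.** *Under model (1) and Conditions A1–A4,*

$$E(\mathrm{cAIC})-\mathrm{cAI}(G)=O\{m/n+(m/n)^{1/2}\},$$

*uniformly in $\theta_0$, $\Lambda_0$ and $G$. The second term can be omitted if $\hat\Sigma$ is nonrandom. In addition, $E|\rho-(p+q-d)|=O(m/n)$.*

All proofs are in the Appendix.

## 3. A lower bound for all criteria

### 3·1. Censoring mechanisms with the same observable distribution

Draw the distributions $G_{ij}$ independently at random, with means $\bar G_{ij}$. The marginal distribution of $y$ is then its distribution under $\bar G$. The information (2) changes, because $y$ and $y^0$ share the same draw. Define

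$$\pi_{ij}(G_{ij})=\int[1-\exp\{-e^{\eta_{ij}}\Lambda_0(t)\}]\,dG_{ij}(t),$$

$$\mathcal I_i=\sum_j\pi_{ij}(\bar G_{ij})z_{ij}z_{ij}^{\mathrm T},\qquad \ell_{ij}=z_{ij}^{\mathrm T}\mathcal I_i^{-1}z_{ij}.$$

Thus $\pi_{ij}$ is the probability of an observed failure, and $\ell_{ij}$ is a leverage.

**THEOREM 2.** *Suppose that Conditions A1–A4 hold with $\bar G$ in place of $G$. Suppose also that, for all $i,j$ and bounded $f$,*

$$\mathrm{var}\Big(\int f\,dG_{ij}\Big)\le r\,\mathrm{var}_{\bar G_{ij}}(f), \tag{4}$$

*where $n^{-B}\le r\le1$ for a fixed $B$. Then*

$$\mathrm{cAI}(\bar G)-E\{\mathrm{cAI}(G)\}=\sum_{i,j}\mathrm{var}\{\pi_{ij}(G_{ij})\}\,\ell_{ij}^2+O\Big\{\frac{rm}{n}\big(n^{-1/4}+m^{-1/2}\big)\Big\}. \tag{5}$$

Inequality (4) always holds with $r=1$. Taking each $G_{ij}$ to be a point mass compares fixed with random censoring. For example, consider a model with only a random intercept, in which each subject is lost immediately with probability $1/2$ and is otherwise followed to $\tau$. The sum in (5) is then exactly $m/n$.

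### 3·2. The necessary cluster size

Censoring may vary gradually between subjects, for example with the order of entry $j$. For $s\ge0$ put $\kappa=\lfloor s\rfloor+1$. Let $\mathcal G_s$ contain the arrays that satisfy Condition A2 and

$$\|\Delta^\kappa G_{ij}\|\le2^\kappa n^{-s}\qquad(i=1,\ldots,m;\ j=1,\ldots,n-\kappa). \tag{6}$$

Here $\Delta$ is the forward difference in $j$, and $\|\cdot\|$ is the total variation norm. This is a discrete Hölder condition of order $s$ in $j/n$. For $s=0$ it imposes no restriction.

**THEOREM 3.** *Under Conditions A1–A4, for each $s\ge0$ there is $c>0$ such that, for large $m$ and $n$, every integrable statistic $\mathrm{IC}$ satisfies*

$$\sup_{G\in\mathcal G_s}|E_G(\mathrm{IC})-\mathrm{cAI}(G)|\ge c\,m/n^{1+2s}. \tag{7}$$

*This holds for each admissible design, $\theta_0$ and $\Lambda_0$, even if $\mathrm{IC}$ may depend on them. The same bound holds for the difference in $\mathrm{cAI}$ between two correct models satisfying the conditions, one obtained from the other by deleting components of $z_{ij}$.*

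The last assertion shows that the bias does not cancel when models are compared.

**COROLLARY 1.** *Under Conditions A1–A4, a criterion with bias tending to zero uniformly over $\mathcal G_0$ exists if and only if $n/m\to\infty$. If $n/m\not\to\infty$, then for each sequence of criteria there is a single infinite array $(G_{ij})$ satisfying Condition A2 under which the bias does not tend to zero.*

## 4. Attaining the bound using the bootstrap

For $s>0$, neighbouring subjects with equal covariates are approximate replicates. We divide them into groups of bounded size. Each subject receives a training weight $w_{ij}$ and a test weight $w^0_{ij}$, drawn independently between groups and independently of the data. Define

$$L_w(\theta)=\sum_{i,j}w_{ij}\delta_{ij}\Big[\log\Big\{N^{-1}\sum_{i',j'}w_{i'j'}I(Y_{i'j'}\ge Y_{ij})e^{\eta_{i'j'}}\Big\}-\eta_{ij}\Big].$$

Let $\hat\theta_w$ be the root of $\nabla L_w(\theta)+\hat A\theta=0$ near $\hat\theta$, and put

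$$\mathrm{cAIC}_w=2\,\mathrm{Re}\,E^*\{L_{w^0}(\hat\theta_w)\}+2\log N\sum_{i,j}\delta_{ij}, \tag{8}$$

where $E^*$ averages over the weights. The Appendix specifies the weights and the treatment of exceptional samples.

The moments of the weights are chosen so that the two weighted samples imitate independent samples. Allowing complex values makes this possible. Complex noise was used for unbiased estimation by Stefanski (1989), and the use of neighbours as replicates is familiar from Rice (1984).

**THEOREM 4.** *Let $s\ge0$. Assume Conditions A1–A4, that $\hat\Sigma$ is nonrandom, and that covariate values recur as in Condition A5. The weights can be chosen, without knowledge of $\theta_0$, $\Lambda_0$ or $G$, so that*

$$E(\mathrm{cAIC}_w)-\mathrm{cAI}(G)=O(m/n^{1+2s})$$

*uniformly in $\theta_0$, $\Lambda_0$ and $G\in\mathcal G_s$.*

Under these assumptions the minimax bias therefore has exact order $m/n^{1+2s}$. It tends to zero if and only if $n/m^{1/(1+2s)}\to\infty$.

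## 5. Discussion

The condition $n/m\to\infty$ is intrinsic to the survival problem when the censoring distributions are unspecified. Although the proportional hazards and Poisson formulations give equivalent criteria (Donohue et al., 2011, Proposition 2), the exact unbiasedness available for Poisson responses has no counterpart over $\mathcal G_0$.

The results also bear on the effective degrees of freedom. Whenever asymptotic unbiasedness over $\mathcal G_0$ is possible, Theorem 1 shows that the parameter count $p+q-d$ achieves it in place of $\rho$. The adjustment for shrinkage is at most of the order of the bias that no criterion can remove.

The lower bound does not apply when the censoring distributions are known. We have not treated bounded cluster sizes, unbounded random effects or covariates constant within clusters. Criterion (8) establishes sharpness, and we make no claim about its variance or its performance in small samples.

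## Appendix

### Setup and conditions

Fix $K\ge4$, and write $\tilde x_{ij}=(1,x_{ij}^{\mathrm T})^{\mathrm T}$.

*Condition A1.* The entries of $x_{ij}$ and $\theta_0$ are at most $K$ in absolute value, and $K^{-1}\le\Lambda_0(\tau)\le K$. The vector $z_{ij}$ is a fixed subvector of $\tilde x_{ij}$. For every $i$, the eigenvalues of $n^{-1}\sum_j\tilde x_{ij}\tilde x_{ij}^{\mathrm T}$ are at least $K^{-1}$.

*Condition A2.* For all $i,j$, $G_{ij}(\{\tau\})\ge K^{-1}$.

*Condition A3.* The eigenvalues of $\hat\Sigma$ are at least $K^{-1}$, and the maximization defining $\hat\theta$ is over $|\theta|_\infty\le3K$.

*Condition A4.* Both $m$ and $n$ tend to infinity, and $\log m=o(n)$.

*Condition A5, for Theorem 4 only.* Every covariate value occurring in a cluster occurs among any $K$ consecutive subjects of that cluster.

Constants in $O(\cdot)$ and $\lesssim$ depend only on $K,p,d,s,B$ and the orders of the derivatives or moments concerned. We write $X=O_L(t)$ if $\|X\|_k=(E|X|^k)^{1/k}\lesssim t$ for every fixed $k$, uniformly over coordinates.

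An event is *negligible* if its probability is at most a power of $N$ times $e^{-cn}$. The variables in our expansions are bounded by powers of $N$. By Condition A4, negligible events therefore contribute less than any power of $1/n$, and we discard them.

Let $\mathcal N$ be the $d$-dimensional space of vectors $\theta$ with $b_1=\cdots=b_m$ for which $\eta_{ij}$ is constant in $(i,j)$. The partial likelihood is invariant under translation by $\mathcal N$. Its complement $\mathcal S=\{\theta:\bar b=0\}$ is orthogonal to it with respect to $\hat A$. After absorbing $\bar b$ into $\beta$ and $\Lambda_0$, we may assume that $\theta_0\in\mathcal S$ and $|\theta_0|_\infty\le2K$. Define the symmetric matrix $Q$ by $\theta^{\mathrm T}Q\theta=N|\bar b|^2$, so that $Q\theta_0=0$.

Index subjects by $l$, and write $\eta_l=u_l^{\mathrm T}\theta$. Let $\mu=(\mu_1,\ldots,\mu_m)$ be complex measures on triples $(x,Y,\delta)$ with $|x|_\infty\le K$. Integrals against $\mu$ include summation over clusters. Put

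$$R(t)=N^{-1}\int I(Y\ge t)e^\eta\,d\mu,\qquad F(t)=\int\delta I(Y\le t)\,d\mu,$$

$$L(\theta;\mu)=\int\log R\,dF-\int\delta\eta\,d\mu.$$

For the counting measure of the data we omit $\mu$, and then $pl=-L-\log N\sum_l\delta_l$. Let $\bar\mu$ be the expectation of that measure. At $(\theta_0,\bar\mu)$ we have $dF=NR\,d\Lambda_0$, so $\nabla L(\theta_0;\bar\mu)=0$. Also, $R$ is then bounded below on $[0,\tau]$.

Define

$$\epsilon_i(\mu)=n^{-1}\max_f\sup_t\Big|\int fI(Y\ge t)\,d(\mu_i-\bar\mu_i)\Big|.$$

Here $f$ ranges over the monomials in $x$ of degree at most two, multiplied by either $\delta$ or $\exp(u^{\mathrm T}\theta_0)$. Call $\mu$ *regular* if $\|\mu_i\|<K_1n$ and $\epsilon_i<\epsilon_0$ for all $i$. The constant $K_1\ge2$ exceeds twice the largest modulus of any weight used in (8), and $\epsilon_0$ is chosen below.

Every random $\mu_i$ that we use is a sum of at most $n$ independent terms, each a bounded combination of boundedly many point masses, with $\|E\mu_i-\bar\mu_i\|=O(1)$. Symmetrization followed by Doob's inequality gives $E\epsilon_i\lesssim n^{-1/2}$. The bounded differences inequality (McDiarmid, 1989) then shows that $\epsilon_i=O_L(n^{-1/2})$, and that the event $\max_i\epsilon_i\ge\epsilon_0/2$ is negligible.

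For a tuple $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_k)$ of coordinates of $\theta$, a subscript $\boldsymbol\alpha$ on $L$ or $R$ denotes differentiation. Let $c(\boldsymbol\alpha)$ be the number of distinct clusters represented, where coordinates of $\beta$ belong to no cluster. Set

$$a_{\boldsymbol\alpha}=m^{1-c(\boldsymbol\alpha)},\qquad W=\mathrm{diag}(a_\alpha).$$

Then $\sum_{\alpha_2,\ldots,\alpha_k}a_{\boldsymbol\alpha}\lesssim a_{\alpha_1}$ and $\sum_{\boldsymbol\alpha}a_{\boldsymbol\alpha}\lesssim m$.

For small $\gamma$ and $\epsilon_0$, regular $\mu$ and complex $\theta$ with $|\theta-\theta_0|_\infty\le4\gamma$, the real part of $R$ is bounded below. The derivative $R_{\boldsymbol\alpha}$ vanishes if $c(\boldsymbol\alpha)>1$. Otherwise its supremum and total variation are $O(m^{-c(\boldsymbol\alpha)})$. Derivatives of $\log R$ are linear combinations of products of ratios $R_{\boldsymbol\alpha}/R$, so

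$$|L_{\boldsymbol\alpha}(\theta;\mu)|\lesssim na_{\boldsymbol\alpha}. \tag{A1}$$

For $k\le2$, comparing integrands and integrating by parts against the change in $F$ gives

$$|L_{\boldsymbol\alpha}(\theta_0;\mu)-L_{\boldsymbol\alpha}(\theta_0;\bar\mu)|\lesssim na_{\boldsymbol\alpha}\Big(\bar\epsilon+\sum_{i\text{ in }\boldsymbol\alpha}\epsilon_i\Big), \tag{A2}$$

where $\bar\epsilon$ is the average of the $\epsilon_i$.

Finally, put $S=-\nabla L(\theta_0)$, $H=\nabla^2L(\theta_0)$, $J=EH$, $\tilde H=H-J$ and $\Gamma=(J+Q)^{-1}$. The martingale representation of the score (Andersen & Gill, 1982), applied given all the censoring times $C$, yields

$$E(S\mid C)=0,\qquad E(SS^{\mathrm T}\mid C)=E(H\mid C), \tag{A3}$$

$$v^{\mathrm T}E(H\mid C)v=E\Big\{\int\min_a\sum_lI(Y_l\ge t)e^{\eta_l}(u_l^{\mathrm T}v-a)^2\,d\Lambda_0(t)\ \Big|\ C\Big\}\lesssim n\,v^{\mathrm T}Wv. \tag{A4}$$

### Three lemmas

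**LEMMA A1.** *We have $J+Q\gtrsim nW$. With $\Gamma^*=\mathrm{diag}(0,\mathcal I_1^{-1},\ldots,\mathcal I_m^{-1})$, the entries of $\Gamma^*$ are $O(1/n)$ and those of $\Gamma-\Gamma^*$ are $O(1/N)$. Moreover, $\mathrm{tr}(\Gamma J)=p+q-d$ and $\tilde H\Gamma J=\tilde H$.*

*Proof.* By Hoeffding's inequality, outside a negligible event every cluster has $\sum_jI(Y_{ij}=\tau)\tilde x_{ij}\tilde x_{ij}^{\mathrm T}\gtrsim nI$. For $v=(v_\beta,v_1,\ldots,v_m)$, let $v_i^+$ be $v_i$ padded with zeros to conform with $\tilde x$. By (A4),

$$v^{\mathrm T}Jv\gtrsim n\sum_i|v_i-\bar v|^2+N\min_a|(-a,v_\beta)+\bar v^+|^2.$$

Adding $N|\bar v|^2$ proves the first claim. Also $\mathcal I_i\gtrsim nI$, because the $\pi_{ij}$ are bounded below.

Let $\hat\Lambda$ be the Breslow estimator at $\theta_0$. The block of $H$ for cluster $i$ is

$$\sum_jz_{ij}z_{ij}^{\mathrm T}e^{\eta_{ij}}\hat\Lambda(Y_{ij})-\int R^{-2}(\nabla_{b_i}R)(\nabla_{b_i}R)^{\mathrm T}dF. \tag{A5}$$

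Its first term has expectation $\mathcal I_i$, and its second is $O(n/m)$. Put $M=\mathrm{diag}(NI_p,\mathcal I_1,\ldots,\mathcal I_m)$ and $D=M-J-Q$. Together with (A1), this gives $|D_{\alpha\alpha'}|\lesssim na_\alpha a_{\alpha'}/m$. Now

$$\Gamma=M^{-1}+M^{-1}DM^{-1}+M^{-1}D\Gamma DM^{-1}.$$

The second term has entries $O(1/N)$. So does the third, because $\Gamma\lesssim(nW)^{-1}$ and each row $v^{\mathrm T}$ of $M^{-1}D$ has $v^{\mathrm T}W^{-1}v\lesssim1/m$.

Lastly, $J$ and $H$ annihilate $\mathcal N$, and $Q$ annihilates $\mathcal S$. Hence $\Gamma Q=I-\Gamma J$ is the projection onto $\mathcal N$ along $\mathcal S$, which gives the remaining claims. □

For a nonzero vector $\omega\in[0,\infty)^m$ with average $\bar\omega$, put $\omega(\alpha)=\bar\omega+\omega_i$ if $\alpha$ is in cluster $i$, and $\omega(\alpha)=\bar\omega$ otherwise. Write $|v|_\omega=\max_\alpha|v_\alpha|/\omega(\alpha)$. Direct summation and Lemma A1 give

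$$\sum_{\alpha'}a_{\alpha\alpha'}\omega(\alpha')\lesssim a_\alpha\omega(\alpha),\qquad\sum_{\alpha'}|\Gamma_{\alpha\alpha'}|\,na_{\alpha'}\omega(\alpha')\lesssim\omega(\alpha). \tag{A6}$$

**LEMMA A2.** *The constants $\gamma,\epsilon_0>0$ can be chosen so that the following holds for large $n$, all regular $\mu$ and all admissible $\hat A$. The equation $\nabla L(\theta;\mu)+\hat A\theta=0$ has exactly one complex root $\theta(\mu)$ with $|\theta(\mu)-\theta_0|_\infty\le4\gamma$. This root lies within $\gamma$ of $\theta_0$, is holomorphic in $\mu$ for fixed $\hat A$, and satisfies $|\theta(\mu)-\theta_0|_\omega\lesssim1$ for $\omega_i=\epsilon_i+1/n$. At the root, $\Omega=\nabla^2L+\hat A+Q$ has an inverse whose entries are $O(1/n)$ within a cluster and $O(1/N)$ elsewhere. For the counting measure, $\theta(\mu)=\hat\theta$.*

*Proof.* Multiplying by vectors in $\mathcal N$ shows that any root has $\bar b=0$, whether or not $Q\theta$ is added to the equation. The roots are therefore $\theta_0+h$, where $h$ is a fixed point of

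$$h\mapsto h-\Gamma\{\nabla L(\theta_0+h;\mu)+\hat A(\theta_0+h)+Qh\}.$$

The derivative of this map is $-\Gamma(\nabla^2L-J+\hat A)$. By (A1), (A2) and the expectation of (A2), the matrix in parentheses has entries $O\{(\gamma+\epsilon_0+n^{-1/2})na_{\alpha\alpha'}\}$. By (A6), for small $\gamma$ and $\epsilon_0$ the map has Lipschitz constant at most $1/2$ in every norm $|\cdot|_\omega$.

Its value at zero has $|\cdot|_\omega$ norm $O(1)$ for the stated $\omega$, by (A2). Taking $\epsilon_0$ small relative to $\gamma$ gives existence, uniqueness and both bounds. Holomorphy follows from the implicit function theorem.

A Neumann series gives $|\Omega^{-1}v|_\omega\le2|\Gamma v|_\omega$. Apply this to a coordinate vector $v$, taking $\omega$ to be the indicator of its cluster, or $\omega_i\equiv1/m$ for a coordinate of $\beta$. This bounds the entries of $\Omega^{-1}$.

For the counting measure the root is real. The bound on $\nabla^2L-J$ gives $\nabla^2L+Q\gtrsim nW$ at the root, so $\nabla^2L+\hat A$ is positive definite there. By convexity the root is the unique global optimum. It lies in the box when $\gamma<K$. □

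Call $X=\{L_{\boldsymbol\alpha}(\theta_0)-EL_{\boldsymbol\alpha}(\theta_0)\}/(na_{\boldsymbol\alpha})$ a *normalized derivative*, and let $X^\dagger=\sum_lE(X\mid y_l)$ be its linear projection.

**LEMMA A3.** *Both $X$ and $X^\dagger$ are $O_L(n^{-1/2})$, and $\|X-X^\dagger\|_2\lesssim n^{-1}$. Also $|E(X\mid y_l)|\lesssim c_l$, where $c_l=1/n$ for subjects in a cluster of $\boldsymbol\alpha$ and $c_l=1/N$ otherwise. A product of three normalized derivatives has expectation $O(n^{-2})$.*

*Proof.* Replace $1/R$ by a smooth function of $R$ that has bounded derivatives and agrees with $1/R$ above a small positive constant. This changes the derivative only on a negligible event, even conditionally on one observation.

Apart from a constant and a linear term, the modified $X$ is a sum of integrals against $dF/N$ of smooth functions of $R$ and of quantities $m^{c(\boldsymbol\alpha')}R_{\boldsymbol\alpha'}$, for subtuples $\boldsymbol\alpha'$. These arguments and $F/N$ are additive over subjects, and subject $l$ contributes $O(c_l)$. First differences are thus $O(c_l)$, and mixed second differences are $O(c_lc_{l'})$.

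Since $\sum_lc_l^2\lesssim1/n$, the bounded differences inequality gives the moment bounds. The orthogonal decomposition of Efron & Stein (1981) gives

$$\|X-X^\dagger\|_2^2\lesssim\sum_{l<l'}c_l^2c_{l'}^2\lesssim n^{-2}.$$

Replacing three factors by their projections therefore changes their expected product by $O(n^{-2})$. The expected product of the projections is $O(n^{-2}\sum_lc_l)=O(n^{-2})$. □

Put $h=\hat\theta-\theta_0$ and $\bar L(\theta)=EL(\theta)$. Lemma A2 gives $h=O_L(n^{-1/2})$. Expand the estimating equation about $\theta_0$, and use (A1), (A6) and Lemma A3. This gives first $h=\Gamma S+O_L(n^{-1})$ and then, on substitution,

$$h=\xi+\zeta-\Gamma\hat A\theta_0+O_L(n^{-3/2}), \tag{A7}$$

where

$$\xi=\Gamma S=O_L(n^{-1/2}),\qquad\zeta=-\Gamma\tilde H\xi-\tfrac12\Gamma\,\nabla^3\bar L(\theta_0)[\xi,\xi]=O_L(n^{-1}).$$

Expanding in the entries of $\hat\Sigma^{-1}$, we also have

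$$\Gamma\hat A\theta_0=\sum_{k=1}^{d^2}\hat c_kf_k, \tag{A8}$$

with bounded statistics $\hat c_k$ and nonrandom vectors $f_k$ whose entries are $O(1/n)$.

### Proof of Theorem 1

We have $\mathrm{cAI}+2E\,pl(y\mid\hat\theta)=2E(\bar L-L)(\hat\theta)$. Taylor expansion and (A7) give

$$E(\bar L-L)(\hat\theta)=E\big(S^{\mathrm T}\xi+S^{\mathrm T}\zeta-\tfrac12\xi^{\mathrm T}\tilde H\xi-S^{\mathrm T}\Gamma\hat A\theta_0\big)+O(m/n).$$

Here the centred cubic term is $O(mn^{1/2}n^{-3/2})$, and the quartic remainder is $O(mn\,n^{-2})$.

The first term has expectation $\mathrm{tr}(\Gamma J)=p+q-d$. The next two are combinations of products of three normalized derivatives, with absolute coefficients summing to $O(mn)$. Their expectations are $O(m/n)$ by Lemma A3. By (A8), the last term has absolute expectation at most a constant times $\sum_k(f_k^{\mathrm T}Jf_k)^{1/2}\lesssim(m/n)^{1/2}$. Its expectation is zero if $\hat\Sigma$ is nonrandom.

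The quadratic forms $\hat H$ and $\hat A$ are block diagonal with respect to $\mathcal N\oplus\mathcal S$. On $\mathcal N$, $\hat H=0$. On $\mathcal S$, outside a negligible event, $\hat H\gtrsim nW$ and $\hat A\lesssim W$. Hence $\rho=p+q-d+O(m/n)$, which completes the proof. □

### Proof of Theorem 2

Generate $y$ and $y^0$ independently given the random $G$. Each has its marginal distribution under $\bar G$, so the lemmas apply. A superscript $0$ indicates evaluation on $y^0$.

*Step 1: covariance bounds.* By (4), conditioning on $G_l$ has operator norm at most $r^{1/2}$ on centred functions of $(T_l,C_l)$. It maps an orthogonal component involving $k$ subjects to a component involving the same subjects, and multiplies its norm by at most $r^{k/2}$. This is the tensorization argument of Witsenhausen (1975). Conditional independence now gives

$$|\mathrm{cov}\{f(y^0),g(T,C)\}|\le r\,\mathrm{sd}(f)\,\mathrm{sd}(g). \tag{A9}$$

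For normalized derivatives it follows that

$$E(X_0^0X_1X_2X_3)=\sum E(X_0^0X_1)E(X_2X_3)+O(rn^{-9/4}), \tag{A10}$$

where the sum is over the three pairings. To see this, interpolate between the second and sixth moments in Lemma A3 to obtain $\|X-X^\dagger\|_3\lesssim n^{-3/4}$. By (A9) and Hölder's inequality, replacing every factor by its projection changes each side by $O(rn^{-9/4})$.

The pairs $(y_l,y_l^0)$ are independent across $l$. For the projections, the fourth moment therefore differs from the sum of pairings by a sum of single-subject fourth cumulants. That sum is $O(rn^{-3})$, again by (A9).

By (A3), $S^0$ is uncorrelated with every function of $y$. Likewise, $\xi$ is uncorrelated with every function of $y^0$.

*Step 2: reduction to a quadratic term.* Write $h^{\boldsymbol\alpha}=h_{\alpha_1}\cdots h_{\alpha_k}$. Taylor expansion to a fixed order $k_0\ge2B+4$ gives

$$E\{\mathrm{cAI}(G)\}-\mathrm{cAI}(\bar G)=\sum_{k=1}^{k_0}\frac2{k!}\sum_{\alpha_1,\ldots,\alpha_k}\mathrm{cov}\{L^0_{\boldsymbol\alpha}(\theta_0),h^{\boldsymbol\alpha}\}+O(rmn^{-3/2}).$$

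The term $k=1$ vanishes. Terms with $k\ge4$ are $O(rmn^{-3/2})$ by (A9). For $k=3$, replacing $h$ by $\xi$ incurs an error of that order. All pairings in (A10) then vanish, leaving $O(rmn^{-5/4})$.

By (A7) and (A9), the term $k=2$ equals

$$E(\xi^{\mathrm T}\tilde H^0\xi)+2E(\xi^{\mathrm T}\tilde H^0\zeta)-2E(\xi^{\mathrm T}\tilde H^0\Gamma\hat A\theta_0)+O(rmn^{-3/2}). \tag{A11}$$

Put $V=E\,\mathrm{tr}(\tilde H^0\Gamma\tilde H\Gamma)$. Conditioning on $G$ and using (A3) shows that the first term is exactly $V$.

In the second term, the only nonzero pairing in (A10) joins $\tilde H^0$ to $\tilde H$. Up to an error $O(rmn^{-5/4})$, this term is

$$-2\,\mathrm{tr}\{E(\tilde H^0\Gamma\tilde H)\Gamma J\Gamma\}=-2V,$$

by Lemma A1.

For the third term use (A8), and put $g_k=\Gamma E(\tilde H^0\mid C)f_k$. Since $T$ is independent of $(C,y^0)$,

$$E(\hat c_k\xi^{\mathrm T}\tilde H^0f_k)=E(\hat c_kS^{\mathrm T}g_k).$$

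Inequality (A9) implies $\|E(\tilde H^0_{\alpha\alpha'}\mid C)\|_2\lesssim rn^{1/2}a_{\alpha\alpha'}$. Each coordinate of $g_k$ thus has $L_2$ norm $O(rn^{-3/2})$. As $g_k$ depends only on $C$, (A3) and (A4) give $E(S^{\mathrm T}g_k)^2\lesssim r^2m/n^2$. Consequently

$$\mathrm{cAI}(\bar G)-E\{\mathrm{cAI}(G)\}=V+O(rmn^{-5/4}+rm^{1/2}/n).$$

*Step 3: evaluation of $V$.* By (A9),

$$|\mathrm{cov}(H^0_{\alpha_1\alpha_2},H_{\alpha_3\alpha_4})|\lesssim rn\,a_{\alpha_1\alpha_2}a_{\alpha_3\alpha_4}.$$

Replacing either factor $\Gamma$ in $V$ by $\Gamma^*$ therefore costs at most a constant times

$$\frac{rn}{N}\sum_{\alpha,\alpha'}a_\alpha a_{\alpha'}(|\Gamma_{\alpha\alpha'}|+|\Gamma^*_{\alpha\alpha'}|)\lesssim r/n.$$

After both replacements, the blocks of $H$ that join different clusters contribute $O(m^2\cdot rnm^{-2}\cdot n^{-2})=O(r/n)$.

The diagonal blocks are given by (A5). The proof of Lemma A3 applies to $m/n$ times the integral there, so that integral has standard deviation $O(n^{1/2}/m)$. Doob's inequality gives $E\max_l|\hat\Lambda(Y_l)-\Lambda_0(Y_l)|^2\lesssim1/N$. Each block thus equals $\sum_jz_{ij}z_{ij}^{\mathrm T}e^{\eta_{ij}}\Lambda_0(Y_{ij})$ plus an error with standard deviation $O\{(n/m)^{1/2}\}$. By (A9), these errors change $V$ by $O(rm^{1/2}/n)$.

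Finally, $E\{e^{\eta_l}\Lambda_0(Y_l)\mid G_l\}=\pi_l(G_l)$. Independence across subjects gives

$$V=\sum_{i,j}\mathrm{var}\{\pi_{ij}(G_{ij})\}\ell_{ij}^2+O(rm^{1/2}/n),$$

which proves (5). □

### Proofs of Theorem 3 and Corollary 1

Choose $t_0$ with $\Lambda_0(t_0)=\Lambda_0(\tau)/2$. Let $G_{ij}$ put mass $1/2\pm n^{-s}/4$ at $\tau$ and the rest at $t_0$, with independent fair signs. Every such array belongs to $\mathcal G_s$, as does the mean array $\bar G$.

Condition (4) holds with $r=n^{-2s}/4$, and $\mathrm{var}(\pi_{ij})\gtrsim n^{-2s}$. Since $\sum_j\pi_{ij}(\bar G_{ij})\ell_{ij}=d$, we have $\sum_j\ell_{ij}^2\ge d^2/n$. Theorem 2 therefore yields

$$\mathrm{cAI}(\bar G)-E\{\mathrm{cAI}(G)\}\gtrsim m/n^{1+2s}.$$

The average of $E_G(\mathrm{IC})$ over the signs is exactly $E_{\bar G}(\mathrm{IC})$. The absolute bias is thus at least half this gap, either at $\bar G$ or at one of the signed arrays. This proves (7). Neither the construction nor the sign of the gap depends on $b$, so the argument also applies after averaging over $b$.

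For a smaller model with $d'<d$ and leverages $\ell'_{ij}$, the identity $\ell_{ij}=\sup_v(2v^{\mathrm T}z_{ij}-v^{\mathrm T}\mathcal I_iv)$ gives $\ell_{ij}\ge\ell'_{ij}$. Also $\sum_j\pi_{ij}(\bar G_{ij})(\ell_{ij}-\ell'_{ij})=d-d'$. Hence

$$\sum_j(\ell_{ij}^2-\ell_{ij}'^2)\ge\sum_j(\ell_{ij}-\ell'_{ij})^2\ge(d-d')^2/n.$$

Subtracting the two versions of (5) proves the assertion about differences.

The first statement of Corollary 1 follows from Theorems 1 and 3. For the second, take a subsequence with $m_k/n_k$ bounded below and $m_k\ge2m_{k-1}$. At stage $k$, keep the distributions already chosen for clusters $i\le m_{k-1}$. Randomize only the new clusters, as above with $s=0$.

The gap is still at least of order $m_k/n_k$, so some choice for the new clusters gives a bias bounded away from zero. Fix that choice, and extend it to $j>n_k$ by $\bar G_{ij}$. Later stages do not alter it. □

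### Proof of Theorem 4

*Step 1: the weights.* Put $k=\lceil2s\rceil+2$. Within each cluster, divide the subjects having a given covariate value, in order, into groups of size between $k(\kappa+1)$ and $2k(\kappa+1)$. By Condition A5, each group spans a bounded range of $j$.

Fix a group, and let $P_j$ be the distribution of the observation from member $j$. It is the image of $G_{ij}$ under a Markov kernel common to the group. By (6) and Newton's difference formula, the Lagrange interpolant from any $\kappa$ members approximates any $P_j$ in the group to within $O(n^{-s})$ in total variation.

For $1\le k_1+k_2\le k$, let $\mathcal T$ contain the $(k_1+k_2)$-tuples of members whose first $k_1$ entries are distinct and whose last $k_2$ entries are distinct. Let $\mathcal T'$ contain the tuples with all entries distinct. We construct bounded coefficients $\chi$, depending only on positions within the group, such that every bounded multilinear form $\Psi$ satisfies

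$$\sum_{\mathbf j\in\mathcal T'}\chi(\mathbf j)\Psi(P_{j_1},P_{j_2},\ldots)=\sum_{\mathbf j\in\mathcal T}\Psi(P_{j_1},P_{j_2},\ldots)+O(n^{-2s}\|\Psi\|). \tag{A12}$$

If $k_1k_2=0$, take $\chi=1$, and there is no error. Otherwise, for each tuple in $\mathcal T$, choose one set of $\kappa$ members for each entry, with the sets disjoint from each other and from the tuple. Write $P_{j_t}=\tilde P_t+D_t$, where $\tilde P_t$ is the interpolant from the $t$th set. Expand $\Psi$, and discard the terms containing two or more of the $D_t$.

Each retained term is a combination of values of $\Psi$ at distinct members, which gives (A12). When $k_1=k_2=1$, the error is a bounded combination of terms $\Psi(D_1,D_2)$. After averaging over permutations, we may suppose that $\chi=\chi(I,I')$ depends only on the sets formed by the first $k_1$ and the last $k_2$ entries.

Consider a monomial of degree between $1$ and $k$ in the weights of the group. Let it involve $w_j$ for $j\in I$ and $w_j^0$ for $j\in I'$. Prescribe its expectation to be $\chi(I,I')$ if $I\cap I'=\emptyset$, and zero otherwise.

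A finitely supported distribution on complex vectors has these moments. Indeed, the convex hull of the vectors of monomial values is the whole space. Otherwise it would lie in a half-space, and some nonconstant complex polynomial would have real part bounded above. Only finitely many patterns of positions occur, so the weights are uniformly bounded. They have mean one.

Let $\iota_j$ and $\iota_j^0$ be the unit masses at the $j$th observations of $y$ and $y^0$. Compare the pairs of measures

$$\Big(\sum_jw_j\iota_j,\ \sum_jw_j^0\iota_j\Big),\qquad\Big(\sum_j\iota_j,\ \sum_j\iota_j^0\Big). \tag{A13}$$

Evaluate a multilinear form $\Psi$ of degree at most $k$ with some arguments equal to the first measure of a pair and the rest equal to the second. Sort the resulting terms by coincidences among the indices of each kind. For each pattern, the expectation is a multilinear form in the $P_j$ with norm at most $\|\Psi\|$. By (A12), the expectations for the two pairs differ by $O(n^{-2s}\|\Psi\|)$. They agree if only one kind of argument occurs.

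In (8), take $\hat\theta_w$ to be the root within $2\gamma$ of $\hat\theta$, and use the principal logarithm. Replace $L_{w^0}(\hat\theta_w)$ by zero if there is no unique such root, or if its value is undefined or exceeds $N^2$ in modulus. By Lemma A2, outside a negligible event it equals $L\{\theta(\mu_w);\mu_{w^0}\}$, where $\mu_w$ is the weighted counting measure.

*Step 2: replacement of one group.* Following Lindeberg's method, we replace the first pair in (A13) by the second, one group at a time. This transforms $E(\mathrm{cAIC}_w)$ into $\mathrm{cAI}$. There are at most $N$ groups, so it suffices to show that each replacement costs $O(n^{-2-2s})$.

Suppose that the group is in cluster $i$, and condition on the contributions $(\mu,\mu^0)$ of all other groups. Outside a negligible event,

$$\Phi(\nu,\nu^0)=L\{\theta(\mu+\nu);\mu^0+\nu^0\}$$

is holomorphic for measures $\nu,\nu^0$ in cluster $i$ with norms below $cn$.

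The derivative of $\nabla L(\theta;\mu)$ in the direction $\nu$ is $\int\psi\,d\nu$, where, with $\bar u=\nabla R/R$,

$$\psi=-\delta\{u-\bar u(Y)\}+e^\eta\int_{[0,Y]}\{u-\bar u(t)\}\frac{dF(t)}{NR(t)}.$$

Let $\omega$ be the indicator of cluster $i$. Then $|\psi_\alpha|\lesssim a_\alpha\omega(\alpha)$ and $\sum_\alpha a_\alpha\omega(\alpha)\lesssim1$. By Lemma A2, the derivative of the root,

$$\theta'[\nu]=-\Omega^{-1}\int\psi\,d\nu,$$

has coordinates $O\{\|\nu\|\omega(\alpha)/n\}$. With (A1), this shows that the derivative of $\Phi$ in $\nu$ has bounded norm. The same holds for $\nu^0$, by direct differentiation of $L$.

Cauchy's estimates now bound the derivative of $\Phi$ of order $t$ by $O(n^{1-t})$ on the ball of half the radius. Expand $\Phi$ about zero to order $k$. For either pair in (A13), the remainder is $O(n^{-k})=O(n^{-2-2s})$. By Step 1, the terms of orders $3,\ldots,k$ differ in expectation by $O(n^{-2-2s})$. The linear terms and the unmixed quadratic terms agree.

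*Step 3: the mixed quadratic term.* The remaining discrepancy is a bounded combination of terms

$$\Big(\int\psi^0\,dD_2\Big)^{\mathrm T}\theta'[D_1], \tag{A14}$$

where $\psi^0$ is evaluated at $\{\theta(\mu),\mu^0\}$. Each $D_t$ is a linear combination of the $P_j$ with norm $O(n^{-s})$.

At $(\theta_0,\bar\mu)$, $\psi$ is a martingale integral, so $\int\psi\,dP_j=0$ whatever the censoring distribution. Now move to $\{\theta(\mu),\mu\}$ or $\{\theta(\mu),\mu^0\}$. Lemma A2, the bound $\epsilon_i=O_L(n^{-1/2})$ and integration by parts as in (A2) show that $\psi_\alpha$ changes by $O_L\{n^{-1/2}a_\alpha\omega(\alpha)\}$ in supremum norm. Using the entrywise bounds on $\Omega^{-1}$, we obtain

$$\int\psi^0_\alpha\,dD_2=O_L\{n^{-s-1/2}a_\alpha\omega(\alpha)\},\qquad\theta'_\alpha[D_1]=O_L\{n^{-s-3/2}\omega(\alpha)\}.$$

Since $\sum_\alpha a_\alpha\omega(\alpha)^2\lesssim1$, the absolute expectation of (A14) is $O(n^{-2-2s})$. Summing over the groups completes the proof. □
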